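\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tc}{T_{\rm com}}
\newcommand{\eop}{\hfill$\square$}

\title{\bf Randomized Gossip with Communication\\ That Is Symmetric Only on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized gossip on $n$ nodes in which the two messages of a meeting arrive with time-varying probabilities $P_k^+$ and $P_k^-$. We ask what is lost when these are equal only on average over time. Throughout, the network is weakly connected and the probabilities are bounded away from zero. Let $\Delta$ bound the node loads, which measure how often a node takes part in a meeting. For every periodic pair of sequences with equal means and period at most a small multiple of $n/\Delta$, the worst-case slowdown of consensus is $\exp(\Theta(\Delta\sigma^2/n))$, where $\sigma^2$ is the variance of the partial sums of $P_k^+-P_k^-$. The lower bound is attained on a tree where constant probabilities cause only a bounded slowdown. Over all periodic pairs with equal means and period at most $T$, the exponent has order $\min\{n,T,\Delta T^2/n\}$. Over all networks and all sequences whose imbalance within $n$ consecutive slots is at most $B\le n$, it has order $B$. These orders apply once they exceed a constant; below that, the slowdown is bounded. For aperiodic sequences whose imbalance over every interval is at most $B$, we also bound the exponent by $O(1+\Delta B^2\log^2n/n)$.
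\end{abstract}

\section{Introduction}

In a gossip algorithm, a random node calls a neighbor and both move to the mean of their values \cite{boyd}. If one of the two messages is lost, only one node moves and the network average changes \cite{fz,fh}. Shi, Johansson and Johansson \cite{sjj} proposed a model in which a fixed matrix $A$ decides who calls whom. Two sequences $P_k^+$ and $P_k^-$ give the probabilities that the caller and the called node receive their messages in slot $k$. For perfectly dependent links, where $P_k^+=P_k^-$, they bounded the consensus time through the spectral gap of the symmetrized network. For independent links, their bound grows exponentially in the diameter times the number of arcs, and they noted that the limit is unbiased if $P_k^+=P_k^-$ in every slot.

Equality in every slot is a strong requirement. Periodic interference, or a protocol that gives priority to each direction in turn, leaves only equality on average. A typical node communicates about once in $n$ slots, so one might expect an imbalance that is repaid in far fewer than $n$ slots to go unnoticed. We show that this is false, and we determine how much imbalance the algorithm tolerates.

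The closest positive results concern reciprocity. If $P_k^\pm$ are bounded below, the mean dynamics is cut-balanced, so convergence follows from \cite{ht,tn}; see also \cite{mg}. The constants in that theory are exponential in $n$ and do not improve when the imbalance cancels over time. Martin and Hendrickx \cite{mh} proved convergence when reciprocity holds over time intervals. Parasnis, Franceschetti and Touri \cite{pft} showed that, for strongly aperiodic chains, such approximate reciprocity is equivalent to the influence of each node staying away from zero. These theorems treat a fixed number of nodes, whereas we seek the sharp dependence on the size of the network.

On the negative side, switching is known to be harmful. Random walks on changing graphs can be exponentially slow \cite{akl}. Saloff-Coste and Z\'u\~niga \cite{sz} gave two kernels with nearly uniform stationary laws whose products lose this property. In physics, rectification of a force with zero mean is called a ratchet effect \cite{mag,rei}; Parrondo's games \cite{ha} are a discrete version. It is familiar there that a weak force produces a current only at second order. Our lower bound uses this mechanism. Our upper bounds have to hold on every network, including those on which the influence of a node changes by an exponential factor.

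We assume that the network is weakly connected and that $P_k^\pm$ are bounded below. For each periodic pair with equal means and short period, we identify one statistic, the variance of the accumulated imbalance, that determines the worst-case slowdown. We then find the worst case for every period. The slowdown is at most polynomial on all networks of bounded load for periods up to order $\sqrt{n\log n}$, and on all networks for periods up to order $\log n$. Neither range can be enlarged. For aperiodic sequences, with the largest accumulated imbalance in place of the period, the second threshold is unchanged and the first changes by at most a logarithmic factor. No assumption is made on the dependence between the two links.

Section 2 collects preliminaries, and Section 3 describes the model. Sections 4 and 5 treat periodic and general sequences, respectively. Section 6 summarizes the results and states what remains open.

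\section{Preliminaries}

\subsection{Notation}

The node set is $\V=\{1,\dots,n\}$, with $n\ge3$. Network states and indicators $1_S$ are column vectors. Other vectors, including the all-one vector $\one$, are rows unless stated otherwise. We write $v(S)=\sum_{i\in S}v(i)$ and $a(S,S')=\sum_{i\in S,j\in S'}a_{ij}$.

A number $\delta\in(0,1)$ is fixed throughout. The positive constants $c,C$, which may change between lines, and those implied by $O$, $\Theta$ and $\asymp$ depend only on $\delta$.

\subsection{Absolute Probability Sequences}

The following fact is standard \cite{sen}.

\begin{lem}\label{lem:aps}
Let $M_0,M_1,\dots$ be stochastic matrices such that the entries of all products $M_{k+n-1}\cdots M_k$ have a common positive lower bound. As $t\to\infty$, every row of $M_t\cdots M_k$ converges to the same probability vector $\pi_k$, whose entries obey that lower bound. Moreover, $(\pi_k)$ is the only sequence of probability vectors with $\pi_k=\pi_{k+1}M_k$.
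\end{lem}

\subsection{Bernstein's Inequality}

If a polynomial of degree at most $N$ has absolute value at most $M$ on $[x-h,x+h]$, then its derivative at $x$ has absolute value at most $NM/h$ \cite{be}.

\section{Problem Definition}

\subsection{Node Pair Selection Process}

We use the model of \cite{sjj}. In each slot, independently of the past, node $i$ calls node $j$ with probability $a_{ij}/n$. A call to oneself has no effect, so we set $a_{ii}=0$. A \emph{network} is thus a nonnegative matrix $A=[a_{ij}]$ with zero diagonal and row sums at most one.

\medskip
\noindent{\bf A1.} {\em (Weak Connectivity)} The graph with edges $\{i,j\}$ such that $a_{ij}+a_{ji}>0$ is connected.
\medskip

Let $\lambda_2^\ast>0$ be the second smallest Laplacian eigenvalue of this graph with edge weights $a_{ij}+a_{ji}$. The \emph{load} of node $i$ is
\[
\ell_i=1+\sum_j a_{ji}.
\]
It bounds the expected number of meetings of $i$ in $n$ slots. We let $\Delta\in[2,n]$ be an upper bound on the loads and put $\mu=\Delta/n$. Every network admits $\Delta=n$, and networks of bounded degree admit a bounded $\Delta$.

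\subsection{Node Communication Process}

When $i$ calls $j$ in slot $k$, node $i$ receives $x_j(k)$ with probability $P_k^+$, and node $j$ receives $x_i(k)$ with probability $P_k^-$. These two events may have any joint law. They are independent of the pair selection and of the past. A node that receives a value moves to $(x_i(k)+x_j(k))/2$, and all other nodes keep their states.

\medskip
\noindent{\bf A2.} {\em (Nondegenerate Links)} The deterministic sequences $P_k^+$ and $P_k^-$ take values in $[\delta,1]$.
\medskip

Put $p_k=(P_k^++P_k^-)/2$ and $u_k=(P_k^+-P_k^-)/2$. Let $L$ and $K$ be the matrices with zero row sums and off-diagonal entries
\[
w_{ij}=\frac{a_{ij}+a_{ji}}{2n}\qquad\text{and}\qquad \kappa_{ij}=\frac{a_{ij}-a_{ji}}{2n},
\]
respectively. Then $\E[x(k+1)\mid x(k)]=\bar W_kx(k)$, where
\begin{equation}\label{eq:mean}
\bar W_k=I+p_kL+u_kK,\qquad \bar W_k(i,j)=\frac{a_{ij}P_k^++a_{ji}P_k^-}{2n}\quad(i\ne j).
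\end{equation}
With $w_i=\sum_jw_{ij}$, we have $w_i\le\ell_i/(2n)\le\mu/2$, $\sum_iw_i\le1$ and $\bar W_k(i,i)\ge1-w_i\ge1/2$. For a row vector $v$,
\begin{equation}\label{eq:LK}
(vL)_i=\sum_jw_{ij}(v_j-v_i),\qquad (vK)_i=-\sum_j\kappa_{ij}(v_i+v_j).
\end{equation}
Both are at most $\|v\|_\infty\ell_i/n$ in absolute value. We write $b=\one K$.

\subsection{Problem}

Let $\HH(k)=\max_ix_i(k)-\min_ix_i(k)$. For $0<\epsilon<1/2$, the $\epsilon$-computation time is
\[
\Tc(\epsilon)=\sup\,\inf\big\{k-k_0:\ \PP\big(\HH(k)\ge\epsilon\HH(k_0)\big)\le\epsilon\big\},
\]
with the supremum over starting times $k_0$ and nonconstant states $x(k_0)$.

\begin{defn}
The slowdown is
\[
\Lambda=\frac{\lambda_2^\ast}{n}\,\limsup_{\epsilon\to0}\frac{\Tc(\epsilon)}{\log\epsilon^{-1}}.
\]
\end{defn}

For perfectly dependent links, \cite[Theorem 2]{sjj} gives $\Lambda\le6/\delta$. Our problem is to find how large $\Lambda$ can be when $P_k^+-P_k^-$ vanishes only on average.

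Under A1 and A2, Lemma \ref{lem:aps} applies to $(\bar W_k)$. We call the numbers $\pi_k(i)$ the \emph{weights}. They are \emph{$G$-uniform} if $1/(Gn)\le\pi_k(i)\le G/n$ for all $i,k$. This always holds for some $G$, and it holds with $G=1$ if $P_k^+\equiv P_k^-$. The next lemma is the weighted variance argument of Touri and Nedi\'c \cite{tn}, written for this model.

\begin{lem}\label{lem:var}
Suppose A1 and A2 hold and the weights are $G$-uniform. Then
\[
\Tc(\epsilon)\le CG^3\frac{n}{\lambda_2^\ast}\log\frac n\epsilon,\qquad\text{so that}\qquad\Lambda\le CG^3.
\]
The states converge a.s.\ to a common limit $\xi$, and $\E\xi=\pi_{k_0}x(k_0)$.
\end{lem}
{\it Proof.} Let $V_k=\min_s\sum_i\pi_k(i)(x_i(k)-s)^2$. Node $i$ receives the value of $j$ with probability $2\bar W_k(i,j)$. In that case $(x_i-s)^2$ becomes $\frac12(x_i-s)^2+\frac12(x_j-s)^2-\frac14(x_i-x_j)^2$. Using the minimizer for $V_k$ and $\pi_k=\pi_{k+1}\bar W_k$, we get
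\[
\E[V_{k+1}\mid x(k)]\le V_k-\frac1{2Gn}\sum_{i,j}\bar W_k(i,j)\big(x_i(k)-x_j(k)\big)^2
\le\Big(1-\frac{\delta\lambda_2^\ast}{2G^2n}\Big)V_k,
\]
because the antisymmetric terms $\kappa_{ij}$ cancel in the sum. Also $\HH(k)^2/(2Gn)\le V_k\le\HH(k)^2/4$. Markov's inequality now gives the bound on $\Tc$. The intervals $[\min_ix_i(k),\max_ix_i(k)]$ are nested, so they shrink a.s.\ to a point. Finally, $\pi_k\E x(k)$ does not depend on $k$. \eop

\section{Convergence under Periodic Communication}

This section uses the following assumption.

\medskip
\noindent{\bf A3.} {\em (Periodic Balance)} Both sequences have period $T$, and $\sum_{k=0}^{T-1}P_k^+=\sum_{k=0}^{T-1}P_k^-$.
\medskip

Write $\av{\cdot}$ for the average over $k$ in one period, and define
\[
D_k=\sum_{m<k}(P_m^+-P_m^-),\qquad \sigma^2=\av{D_k^2}-\av{D_k}^2 .
\]
Below, $c_0$ is a sufficiently small constant and $C_0$ a sufficiently large one. Both depend only on $\delta$.

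\begin{thm}\label{thm:up}
Suppose A1--A3 hold, the loads are at most $\Delta$, and $T\le c_0n/\Delta$. Then the weights are $\exp(C(1+\Delta\sigma^2/n))$-uniform, and
\[
\Tc(\epsilon)\le e^{C(1+\Delta\sigma^2/n)}\,\frac n{\lambda_2^\ast}\log\frac n\epsilon .
\]
\end{thm}

This exponent is attained for each pair of sequences separately, and one network serves for all of them.

\begin{thm}\label{thm:low}
For $2\le\Delta\le c_0n$ there is a strongly connected network on $n$ nodes, supported on a tree and with loads at most $\Delta$, that has the following properties.
\begin{itemize}
\item[(i)] For constant sequences satisfying A2, the weights are $\delta^{-3}$-uniform and $\Lambda\le C$.
\item[(ii)] For all sequences satisfying A2 and A3 with $T\le c_0n/\Delta$ and $\Delta\sigma^2/n\ge C_0$,
\[
\Tc(\epsilon)\ge c\,e^{c\Delta\sigma^2/n}\,\frac n{\lambda_2^\ast}\log\frac1{2\epsilon}.
\]
Moreover, some initial state in $\{0,1\}^n$ has average at least $1/3$ but $\E\xi\le Ce^{-c\Delta\sigma^2/n}$.
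\end{itemize}
\end{thm}

In this range of periods, then, the slowdown stays bounded on all networks with loads at most $\Delta$ if and only if $\sigma^2=O(n/\Delta)$. It is at most polynomial in $n$ if and only if $\sigma^2=O(n\log n/\Delta)$.

\begin{remark}
Take $\Delta=2$, and let $(P_k^+,P_k^-)$ switch between $(1,\delta)$ and $(\delta,1)$ every $\lfloor n^{2/3}\rfloor$ slots. Only a vanishing fraction of the nodes communicate during a period, and each of the two settings is harmless on the tree of Theorem \ref{thm:low}. Yet consensus there takes $\exp(\Theta(n^{1/3}))$ slots. The tree is strongly connected, so the double connectivity condition of \cite{sjj} does not prevent this.
\end{remark}

\subsection{Key Lemma}

Assume A1--A3 and $\eta:=\mu T\le c_0$. The weights are periodic by uniqueness. Since $\pi_k(i)\ge(1-w_i)\pi_{k+1}(i)\ge e^{-\mu}\pi_{k+1}(i)$, the weights of one node at different times differ by a factor of at most $e^\eta$. Define
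\[
\bar\pi_i=\frac{\av{p_k\pi_{k+1}(i)}}{\av{p_k}},\qquad
\theta_i=\frac{\av{u_k\pi_{k+1}(i)}}{\av{p_k\pi_{k+1}(i)}} .
\]
As $\av{u_k}=0$, we have $\theta_i=O(\eta)$, and we may assume $|\theta_i|\le1/2$.

As in the study of periodically driven jump processes \cite{bcfg}, we average the probability flows over a period. Averaging $\pi_k=\pi_{k+1}\bar W_k$ shows that, for every $S\subset\V$,
\begin{equation}\label{eq:cut}
\sum_{i\in S,\,j\notin S}\bar\pi_i(w_{ij}+\theta_i\kappa_{ij})=\sum_{i\in S,\,j\notin S}\bar\pi_j(w_{ji}+\theta_j\kappa_{ji}).
\end{equation}
Let $U_k$ be the periodic sequence with $U_{k+1}-U_k=u_k$ and $\av{p_kU_k}=0$. Put $s^2=\av{p_kU_k^2}/\av{p_k}$. This is the variance of $D_k/2$ under a distribution comparable to the uniform one. Hence $s^2\asymp\av{U_k^2}\asymp\sigma^2$. Also $|U_k|\le T$ and $\sigma\le T$.

\begin{lem}\label{lem:exp}
For every node $i$,
\[
\theta_i=-s^2\,\frac{(\bar\pi KL)_i}{\bar\pi_i}+O\big(w_i(1+\eta\mu\sigma^2)\big),
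\qquad \frac{(\bar\pi KL)_i}{\bar\pi_i}=O(w_i\mu).
\]
\end{lem}
{\it Proof.} We measure row vectors, including error terms, in the norm $\|v\|=\max_i|v_i|/\bar\pi_i$. Taking $S=\{i\}$ in (\ref{eq:cut}) gives $\sum_jw_{ij}\bar\pi_j\le3w_i\bar\pi_i$. By (\ref{eq:LK}),
\begin{equation}\label{eq:norm}
|(vL)_i|,\ |(vK)_i|\le4w_i\bar\pi_i\|v\|,\qquad\text{and so}\qquad\|vL\|,\ \|vK\|\le2\mu\|v\|.
\end{equation}
This proves the second claim. It also gives $\pi_k-\pi_{k+1}=O(\mu)$, since $\|\pi_k\|\le e^\eta$.

Let $e_k=\|\pi_k-\bar\pi\|$ and $f_k=\pi_k(I+U_kK)$. By (\ref{eq:mean}),
\[
f_k-f_{k+1}=p_k\pi_{k+1}L+U_k(\pi_k-\pi_{k+1})K=p_k\bar\pi L+O(\mu e_{k+1}+\mu^2|U_k|).
\]
The left side has average zero, so $\bar\pi L=O(\mu\av{e_k}+\mu^2\sigma)$. Summing over at most one period, we obtain
\begin{equation}\label{eq:f}
f_m-f_0=O\big(\eta\av{e_k}+\eta\mu\sigma\big)\qquad\text{for all }m.
\end{equation}
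Now $\pi_m=f_m+O(\mu|U_m|)$, and $\bar\pi$ is a convex combination of $\pi_1,\dots,\pi_T$ with coefficients $O(1/T)$. Hence
\[
e_m=O\big(\mu(\sigma+|U_m|)+\eta\av{e_k}\big).
\]
For small $c_0$, averaging over $m$ gives $\av{e_k}=O(\mu\sigma)$, and then $e_m=O(\mu(\sigma+|U_m|))$. We insert these bounds and (\ref{eq:f}) into $\pi_k=f_k-U_k\pi_kK$. Since $\mu|U_k|\le\eta$,
\begin{equation}\label{eq:pi}
\pi_{k+1}=f_0-U_k\bar\pi K+O\big(\mu+\eta\mu(\sigma+|U_k|)\big),\qquad f_0=O(1).
\end{equation}

Summation by parts gives
\begin{equation}\label{eq:parts}
\av{u_k\pi_{k+1}}=\av{U_k(\pi_k-\pi_{k+1})}=\av{p_kU_k\pi_{k+1}}L+\av{u_kU_k\pi_{k+1}}K .
\end{equation}
We have $\av{p_kU_k}=0$. Telescoping $U_k^2$ and $U_k^3$ gives $\av{u_kU_k}=O(1)$ and $\av{u_kU_k^2}=O(1+\sigma)$. Since $\mu\sigma\le1$, it follows from (\ref{eq:pi}) that
\[
\av{p_kU_k\pi_{k+1}}=-\av{p_k}s^2\,\bar\pi K+O(1+\eta\mu\sigma^2),\qquad
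\av{u_kU_k\pi_{k+1}}=O(1+\eta\mu\sigma^2).
\]
Substituting in (\ref{eq:parts}) and applying (\ref{eq:norm}) proves the first claim. \eop

\subsection{Proof of Theorem \ref{thm:up}}

Consider the intervals $\mathcal I_i=[\bar\pi_i(1-|\theta_i|),\bar\pi_i(1+|\theta_i|)]$. Because $|\kappa_{ij}|\le w_{ij}$, the flow $\bar\pi_i(w_{ij}+\theta_i\kappa_{ij})$ lies in $w_{ij}\mathcal I_i$.

The union of these intervals is connected. Otherwise, let $S$ consist of the nodes whose intervals lie above a gap. By A1, the left side of (\ref{eq:cut}) would then exceed the right side. Comparing lengths on a logarithmic scale gives an entrywise perturbation bound of the kind found in \cite{oc}:
\[
\log\frac{\max_i\bar\pi_i}{\min_i\bar\pi_i}\le\sum_i\log\frac{1+|\theta_i|}{1-|\theta_i|}.
\]
By Lemma \ref{lem:exp} and $\sum_iw_i\le1$, the right side is $O(1+\mu\sigma^2)$. Each $\pi_k(i)$ is within a factor $e^\eta$ of $\bar\pi_i$, which proves the uniformity claim. Lemma \ref{lem:var} gives the bound on $\Tc$. \eop

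\subsection{Proof of Theorem \ref{thm:low}}

(Construction.) Let $m=\lfloor\Delta\rfloor$ and $N=\lfloor(n-3)/(2m+8)\rfloor$. For small $c_0$ we have $N\ge8$ and $N\asymp1/\mu$. An arrow $i\to j$ will mean $a_{ij}=1/16$ and $a_{ji}=1/(16m)$.

A \emph{wing} consists of a node $v_0$ and $N$ cells. Cell $r$ has four nodes $h_r,y_r,z_r,v_r$, joined by
\[
v_{r-1}\to h_r\to y_r\leftarrow z_r\leftarrow v_r,
\]
and $m$ leaves, each with an arrow to $h_r$. Take two wings and a center $o$. Join $o$ to each copy of $v_0$ by setting $a_{ov_0}=a_{v_0o}=1/(16N)$. At most $2m+7$ nodes remain; give each of them an arrow to $o$. All row sums are below one, and all loads are at most $1+(2m+9)/16\le\Delta$.

The sum of $1/(a_{ij}+a_{ji})$ along any path in this tree is $O(N)$. A unit vector with zero sum has two entries that differ by at least $n^{-1/2}$. The Cauchy--Schwarz inequality along the path between them gives
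\begin{equation}\label{eq:gap}
\lambda_2^\ast\ge c/(nN).
\end{equation}

\medskip\noindent
(Constant sequences.) A Markov chain on a tree is reversible. Its stationary law is therefore equal at $o$ and $v_0$, and is multiplied along each arrow by
\[
\frac{mP^++P^-}{mP^-+P^+}\in[\delta,1/\delta].
\]
The signed number of arrows between $o$ and any node lies in $\{-1,0,1,2\}$. Together with Lemma \ref{lem:var}, this proves (i).

\medskip\noindent
(Growth of the weights.) Assume the hypotheses of (ii), and put $\Gamma=\mu\sigma^2$. Each edge is a cut, so (\ref{eq:cut}) gives $\bar\pi_o=\bar\pi_{v_0}$ and
\begin{equation}\label{eq:edge}
\bar\pi_i(1+\theta_i)=\bar\pi_j(1-\theta_j)\qquad\text{whenever }i\to j .
\end{equation}
Thus $\bar\pi_j/\bar\pi_i=1+O(\eta)$ for nodes at bounded distance. By (\ref{eq:LK}), we get $(\bar\pi KL)_i/\bar\pi_i=(bL)_i+O(\eta\mu^2)$. Lemma \ref{lem:exp} becomes
\begin{equation}\label{eq:theta}
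\theta_i=-s^2(bL)_i+O(\mu+\eta\mu^2\sigma^2).
\end{equation}

Every arrow has the same coefficients $w=(1+1/m)/(32n)$ and $\kappa=(1-1/m)/(32n)$. The number $b_i/(2\kappa)$ counts incoming minus outgoing arrows. It equals $m$ at $h_r$, $-1$ at a leaf, $2$ at $y_r$, $0$ at $z_r$, and $-1$ or $-2$ at $v_r$. Hence
\[
-(bL)_{h_r}\ge2w\kappa m^2\ge c\mu^2,\qquad -(bL)_{z_r}\le0 .
\]
For $c_0$ small and $C_0$ large, (\ref{eq:theta}) gives $\theta_{h_r}-\theta_{z_r}\ge c\mu^2\sigma^2$. Put $Y_r=\bar\pi_{v_r}(1+\theta_{v_r})$. Applying (\ref{eq:edge}) to the four arrows between $v_{r-1}$ and $v_r$ yields
\[
\frac{Y_r}{Y_{r-1}}=\frac{1+\theta_{h_r}}{1-\theta_{h_r}}\cdot\frac{1-\theta_{z_r}}{1+\theta_{z_r}}
\ge e^{2(\theta_{h_r}-\theta_{z_r})}\ge e^{c\Gamma/N}.
\]
All weights in cell $r$ are comparable to $Y_r$. The cells with $r\ge\lfloor3N/4\rfloor$ contain at least $cn$ nodes, so $Y_{\lfloor3N/4\rfloor}\le C/n$. Consequently,
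\begin{equation}\label{eq:small}
\pi_k(i)\le Ce^{-c\Gamma}/n\qquad\text{for $i=v_0$ and for $i$ in cells $r\le N/2$.}
\end{equation}
In the two wings together, these cells contain at least $n/3$ nodes. By Lemma \ref{lem:var}, their indicator is an initial state with the claimed bias.

\medskip\noindent
(Computation time.) Consider one wing by itself, with the coefficients $w_{ij}$ and $\kappa_{ij}$ of its edges unchanged. Let $W_k^\circ$ be the resulting stochastic matrices and $\pi_k^\circ$ their weights. Lemma \ref{lem:exp} and the preceding step apply to them unchanged. In particular, (\ref{eq:small}) holds for $\pi_k^\circ(v_0)$.

Start the full network at time $0$ with value $1$ on the first wing, $-1$ on the second, and $0$ elsewhere. By symmetry, $\E x_o(k)=0$ for all $k$. On the first wing, $\E x(k)$ therefore evolves by the restriction $W_k'$ of $\bar W_k$. This matrix equals $W_k^\circ$, except that its diagonal entry at $v_0$ is smaller by $p_k\chi$, where $\chi=1/(16nN)$. That entry is at least $1/2$, so
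\[
W_k'(v_0,v_0)\ge e^{-2\chi}W_k^\circ(v_0,v_0).
\]
Let $X_t,X_{t-1},\dots,X_0$ be the Markov chain with initial law $\pi_t^\circ$ and transition matrices $W_{t-1}^\circ,\dots,W_0^\circ$. Then $X_k$ has law $\pi_k^\circ$. By symmetry and Jensen's inequality,
\[
\frac{\E\HH(t)}{\HH(0)}\ge\pi_t^\circ W_{t-1}'\cdots W_0'\one^{\mathsf T}
\ge\E\exp\Big(-2\chi\sum_{k<t}1_{\{X_k=v_0\}}\Big)
\ge\exp\Big(-\frac{Cte^{-c\Gamma}}{n^2N}\Big).
\]
If $\PP(\HH(t)\ge\epsilon\HH(0))\le\epsilon$, the left side is at most $2\epsilon$. This forces $t\ge cn^2Ne^{c\Gamma}\log(1/2\epsilon)$, and (\ref{eq:gap}) completes the proof. \eop

\section{Convergence under General Communication}

We now drop A3. For $t\in\{n,\infty\}$, define the largest imbalance within $t$ consecutive slots by
\[
B_t=\sup_{0\le k'-k\le t}\Big|\sum_{m=k}^{k'-1}(P_m^+-P_m^-)\Big| .
\]
We always have $B_n\le n$, whereas $B_\infty$ may be infinite.

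\begin{thm}\label{thm:gen}
Suppose A1 and A2 hold and the loads are at most $\Delta$. Let
\[
\Gamma=1+\min\Big\{B_n,\ \frac{\Delta B_\infty^2\log^2n}{n}\Big\}.
\]
Then, for all $i$ and $k$,
\[
\frac{e^{-C\Gamma}}n\le\pi_k(i)\le\frac{C\Gamma}n,\qquad\text{and}\qquad
\Tc(\epsilon)\le e^{C\Gamma}\frac n{\lambda_2^\ast}\log\frac n\epsilon .
\]
\end{thm}

Combined with Section 4, this determines the worst case.

\begin{thm}\label{thm:worst}
Consider networks on $n$ nodes and sequences that satisfy A1 and A2. There is a constant $C_1$ such that the following hold.
\begin{itemize}
\item[(i)] Let $\Gamma=\min\{n,T,\Delta T^2/n\}$. Take the supremum of $\Lambda$ over networks with loads at most $\Delta$ and sequences satisfying A3 with period at most $T$. It equals $e^{\Theta(\Gamma)}$ if $\Gamma\ge C_1$, and is $O(1)$ otherwise.
\item[(ii)] Let $C_1\le B\le n$. The supremum of $\Lambda$ over all networks and all sequences with $B_n\le B$ equals $e^{\Theta(B)}$.
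\end{itemize}
\end{thm}

\begin{remark}
The bounds do not involve the smallest positive entry of $A$, and the bound in terms of $B_n$ does not involve the loads. Thus a fixed pair of sequences with A2 and $B_\infty<\infty$ has bounded slowdown on all weakly connected networks, whatever their size.
\end{remark}

Without a period, time averages no longer control the weights at individual times. We replace them by a submartingale for a random set of nodes.

\subsection{Key Lemmas}

\subsubsection{A Set-Valued Process}

The following process is a variant of the evolving sets of Morris and Peres \cite{mp}. Given $S_k=S$, put
\[
q_1=a(S,S^c),\qquad q_2=a(S^c,S),\qquad q=q_1+q_2\le n .
\]
We obtain $S_{k+1}$ by making at most one of the following moves.
\begin{itemize}
\item[(M0)] A single node $j$ changes side. This has probability $P_k^-a(S,j)/(2n)$ for $j\notin S$, and $P_k^-a(S^c,j)/(2n)$ for $j\in S$.
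\item[(M1)] With probability $P_k^+/(2n)$, remove a random set $Z_1$ that contains each $i\in S$ independently with probability $a(i,S^c)$.
\item[(M2)] With probability $P_k^+/(2n)$, add a random set $Z_2$ that contains each $i\notin S$ independently with probability $a(i,S)$.
\end{itemize}
The total probability is at most $(q+2)/(2n)\le1$. We have $\E|Z_1|=q_1$ and $\E|Z_2|=q_2$. By (\ref{eq:mean}),
\[
\E[1_{S_{k+1}}\mid S_k]=\bar W_k1_{S_k}.
\]
By A1 and A2, the process is a.s.\ absorbed at $\emptyset$ or $\V$. Lemma \ref{lem:aps} then shows that
\begin{equation}\label{eq:abs}
\PP(\text{absorption at }\V\mid S_k=S)=\pi_k(S).
\end{equation}

The next lemma shows that an approximate solution of $\rho_k=\rho_{k+1}\bar W_k$ controls the true weights. Its exponential potential descends from the rank-weighted sums of \cite{ht}. We add a term proportional to the weight of the cut, which lets the error at a node be proportional to its load.

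\begin{lem}\label{lem:set}
Assume A1 and A2, and put $\omega=\delta^2/4$. There is $\alpha_0>0$, depending only on $\delta$, with the following property. Let $1/n\le\alpha\le\alpha_0$. Suppose that vectors $\rho_k\in[\omega,2]^n$ and numbers $F_k(i,j)\in[-3,3]$ satisfy, for all $k$ and $i\ne j$,
\begin{itemize}
\item[(a)] $\rho_{k+1}(i)-\rho_k(i)=\frac1{2n}\sum_{l}\big(a_{il}F_k(i,l)-a_{li}F_k(l,i)\big)$;
\item[(b)] $-\alpha P_k^-\ell_j\le F_k(i,j)-P_k^+\rho_{k+1}(i)+P_k^-\rho_{k+1}(j)\le\alpha P_k^+\ell_i$;
\item[(c)] $F_k(i,j)+P_k^-\rho_{k+1}(j)\ge\omega$.
\end{itemize}
Then $e^{-C\alpha n}/n\le\pi_k(i)\le C\alpha$ for all $i,k$.
\end{lem}
{\it Proof.} Let $\gamma=C_2\alpha$, with a constant $C_2\ge16/(\delta\omega^2)$ to be chosen. We then take $\alpha_0$ small enough that $\gamma\le\omega/20$. We claim that $\Phi_k(S_k)$ is a submartingale, where
\[
\Phi_k(S)=\exp\big(\gamma\rho_k(S)+\gamma\alpha\,a(S^c,S)\big).
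\]

Fix $k$ and $S_k=S$, and omit the index $k$ from $F$ and $P^\pm$. Define
\[
g_j=\rho_{k+1}(j)+\alpha\,a(S^c,j)-\alpha1_{\{j\notin S\}}\ \ge\ \omega/2 .
\]
Adding a set $Z\subset S^c$ changes $a(S^c,S)$ by
\[
a(S^c,Z)-a(Z,Z\cup S)\ge a(S^c,Z)-|Z|.
\]
Removing $Z\subset S$ changes it by at least $-a(S^c,Z)$. Hence $\Phi_{k+1}(S_{k+1})\ge\Phi_k(S)e^{\gamma(d+Y)}$, where
\[
Y=g(S_{k+1})-g(S),\qquad d=\rho_{k+1}(S)-\rho_k(S).
\]
By (a),
\[
2nd=\sum_{i\in S,\,j\notin S}a_{ij}F(i,j)-\sum_{i\notin S,\,j\in S}a_{ij}F(i,j),
\]
so $|d|\le3q/(2n)$. Since $e^{-\gamma d}\le1-\gamma d+\gamma^2d^2$, the claim follows once we show that
\begin{equation}\label{eq:goal}
Q:=2n\big(\E e^{\gamma Y}-1+\gamma d\big)\ge5\gamma^2q^2/n .
\end{equation}
Let $M=\frac4\omega\big(1+\frac{144}{\delta\omega^2}\big)$. There are two cases.

\medskip\noindent
\emph{Case 1: $\gamma q_1>M$.} For the moves (M0), use $e^y-1\ge y$ and combine their contribution with $d$. By (c), pairs $i\in S$, $j\notin S$ contribute at least $\gamma\omega q_1/2$ to $Q$. Pairs $i\notin S$, $j\in S$ contribute at least $-\gamma q_2(5+\alpha q_2)$, because $g_j\le2+\alpha q_2$. Move (M1) contributes at least $-1$, and (M2) at least $\delta(\gamma\omega q_2)^2/8$.

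The right side of (\ref{eq:goal}) is at most $\gamma\omega q/4$. With $y=\gamma q_2$, and using $\alpha\le\delta\omega^2\gamma/16$, we obtain
\[
Q-\frac{5\gamma^2q^2}n\ge\frac{\omega M}4-1-6y+\frac{\delta\omega^2}{16}y^2\ge0 .
\]

\medskip\noindent
\emph{Case 2: $\gamma q_1\le M$.} Put $\phi(y)=e^y-1-y\ge0$, so that $Q=2n\gamma(d+\E Y)+2n\E\phi(\gamma Y)$. We have
\[
2n(d+\E Y)=\sum_{i\in S,\,j\notin S}a_{ij}E_{ij}-\sum_{i\notin S,\,j\in S}a_{ij}E_{ij},
\qquad E_{ij}=F(i,j)-P^+g_i+P^-g_j .
\]
Use (b) and $\ell_j=1+a(S,j)+a(S^c,j)$. In the first sum,
\[
E_{ij}\ge-\alpha\big(2+a(S,j)+a(S^c,i)\big)\ge-\alpha(2+q).
\]
In the second sum,
\[
E_{ij}\le\alpha\big(2+a(S,i)+a(S^c,j)\big)\le\alpha(2+q).
\]
Thus $2n(d+\E Y)\ge-\alpha q(2+q)$.

Move (M2) contributes at least $c\gamma^2\E|Z_2|^2\ge c\gamma^2\max\{q_2,q_2^2\}$ to $2n\E\phi(\gamma Y)$. For (M1), the function $\psi(t)=\phi(-\gamma\omega t/2)$ is convex and increasing on $t\ge0$, with $\psi(0)=0$. As $|Z_1|$ is an integer,
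\[
\E\psi(|Z_1|)\ge\max\{q_1\psi(1),\psi(q_1)\}\ge c\gamma^2\max\{q_1,q_1^2\}.
\]
Here we used $\phi(-y)\ge cy^2$ on $[0,M]$. Altogether,
\[
Q\ge(c_1\gamma^2-2\gamma\alpha)(q+q^2),
\]
where $c_1$ does not depend on $C_2$. Take $C_2\ge4/c_1$ and $\alpha_0\le c_1/10$. Since $1/n\le\alpha_0$, this gives (\ref{eq:goal}).

\medskip
By (a), the total $\rho(\V)=\rho_k(\V)\in[\omega n,2n]$ does not depend on $k$. The submartingale is bounded, so (\ref{eq:abs}) gives
\[
\pi_k(S)\ge\frac{e^{\gamma\rho_k(S)}-1}{e^{\gamma\rho(\V)}-1}.
\]
Take $S=\{i\}$ and $S=\V\setminus\{i\}$, and use $\gamma n\ge1$. The result is
\[
\frac{\omega e^{-2\gamma n}}n\le\pi_k(i)\le\frac{2\gamma}{1-e^{-\omega}},
\]
as required. \eop

\subsubsection{Response of the Symmetric Chain}

Let $H=I+L/\mu$. Since $w_i\le\mu/2$, this is a symmetric stochastic matrix with spectrum in $[0,1]$.

\begin{lem}\label{lem:heat}
$\sum_{t\ge0}\|b(I-H)H^t\|_\infty\le C\mu\log^2n$.
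\end{lem}
{\it Proof.} Fix $i$ and $t$, and let $f(\lambda)=\big(b(I+\lambda L/\mu)^{t+1}\big)_i$. For $0\le\lambda\le2$, the matrix $I+\lambda L/\mu$ is doubly stochastic, so $|f(\lambda)|\le\|b\|_\infty\le\mu$. For complex $\lambda$ with $|\lambda-1|\le1$, it has spectral norm at most one, so $|f(\lambda)|\le\mu\sqrt n$.

By Cauchy's estimates, the Taylor polynomial of $f$ at $1$ of degree $\lceil\log_2n\rceil$ is bounded by $2\mu$ on $[1/2,3/2]$. Bernstein's inequality gives $|f'(1)|\le4\mu\lceil\log_2n\rceil$. Therefore
\[
\|b(I-H)H^t\|_\infty\le\frac{C\mu\log n}{t+1}.
\]
We use this for $t<n$. For the remaining terms, note that any column vector $v$ satisfies
\[
|bv|^2=\Big|\sum_{i,j}\kappa_{ij}(v_j-v_i)\Big|^2\le\sum_{i,j}w_{ij}(v_i-v_j)^2=2\mu\,v^{\mathsf T}(I-H)v .
\]
If $v$ is a column of $(I-H)H^t$, the right side is at most $2\mu\max_{0\le y\le1}y^3(1-y)^{2t}\le C\mu t^{-3}$. The terms with $t\ge n$ thus sum to $O(\sqrt{\mu/n})=O(\mu)$. \eop

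\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:gen}}

By Lemma \ref{lem:var}, it suffices to bound the weights. We treat the two terms of the minimum in turn.

\medskip\noindent
(Linear bound.) Put $\beta=(1+B_n)/n$ and $\alpha=8\beta/\delta^2$.

Suppose first that $\alpha>\alpha_0$, so that $1+B_n\ge cn$. In one step, the set process adds at least $\delta q/(2n)$ nodes and removes at most $q/(2n)$ nodes in expectation. Let $\lambda=1+1/\delta$. For integers $z\ge0$ we have $\lambda^z-1\ge z/\delta$ and $1-\lambda^{-z}\le z$. Hence $\lambda^{|S_k|}$ is a submartingale. By (\ref{eq:abs}), $\lambda^{-n}\le\pi_k(i)\le1$, which is the required bound.

Now let $\alpha\le\alpha_0$. Divide time into blocks of $n$ slots, and let $\bar u_k$ be the mean of $u$ over the block containing $k$. Set $U_k=\sum_{m<k}(u_m-\bar u_m)$. Then $|2\bar u_k|\le\beta$ and $|U_k|\le n\beta$.

Call node $i$ \emph{light} if $\beta\ell_i\le\delta/8$, and \emph{heavy} otherwise. Put $F_k(i,j)=2(u_k-\bar u_k)$ if both nodes are light, and $F_k(i,j)=0$ otherwise. Put $\rho_k(i)=\delta/2$ for heavy $i$. For light $i$, put
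\[
\rho_k(i)=1-\beta\ell_i+\frac{U_k}n\sum_{j\ \rm light}(a_{ij}-a_{ji})\ \in\ [1-2\beta\ell_i,1]\subset[1-\delta/4,1].
\]
Condition (a) holds by construction.

If $i$ and $j$ are light, the middle expression in (b) equals
\[
P_k^+\big(1-\rho_{k+1}(i)\big)-P_k^-\big(1-\rho_{k+1}(j)\big)-2\bar u_k .
\]
So (b) holds, because $\alpha\ge(2+1/\delta)\beta$. The left side of (c) is at least $\delta-\delta/4-\delta/8\ge\omega$.

If one of the nodes is heavy, the middle expression in (b) is $P_k^-\rho_{k+1}(j)-P_k^+\rho_{k+1}(i)\in[-1,1]$. If $i$ is heavy, the upper bound holds because $\alpha P_k^+\ell_i\ge1$. If $i$ is light and $j$ is heavy, the expression is nonpositive. The lower bound is symmetric. The left side of (c) is at least $\delta^2/2$.

Lemma \ref{lem:set} now applies, with $\alpha n\asymp1+B_n$.

\medskip\noindent
(Quadratic bound.) Write $B=B_\infty$. We may assume $1\le B<\infty$, since otherwise the linear bound suffices. Now let $U_k=\sum_{m<k}u_m$, so that $|U_k|\le B$. We correct the uniform vector to second order, as in the perturbed test function method \cite{kus}. The first correction is
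\[
r_k=-U_kb-\sum_{m\ge k}p_mU_{m+1}\,bL\prod_{l=k}^{m-1}(I+p_lL).
\]
To bound it, substitute $L=\mu(H-I)$ and expand the product of the factors $(1-\mu p_l)I+\mu p_lH$. In the $m$th summand, the coefficient of $U_{m+1}b(H-I)H^t$ is a probability. It is the probability that independent trials, started at time $k$ with success probabilities $\mu p_l$, have their $(t+1)$st success at time $m$. These coefficients sum over $m$ to at most one. By Lemma \ref{lem:heat}, the series converges absolutely and
\[
\|r_k\|_\infty\le R:=C\mu B\log^2n,\qquad r_k=r_{k+1}(I+p_kL)+u_kb .
\]
We choose the constant so that $R\ge\mu B$. If $R$ exceeds a fixed positive constant, then $\mu B^2\log^2n\ge cB_n$ and the linear bound suffices. We may therefore assume that $R$ is small.

For the second correction, put
\[
z_k=-U_kr_k-\tfrac12U_k^2b,\qquad \zeta_k=\tfrac12u_k^2b-p_kU_kr_{k+1}L .
\]
The recursion for $r_k$ gives $z_k-z_{k+1}=u_kr_{k+1}+\zeta_k$. Let $\alpha=2(1+3BR)/(\delta n)$. Since $\|z_k\|_\infty\le2BR$, it follows from (\ref{eq:LK}) that
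\begin{equation}\label{eq:err}
|(z_{k'}K)_i|+|\zeta_k(i)|\le\frac{(1+3BR)\ell_i}n=\frac{\delta\alpha\ell_i}2\qquad\text{for all }k,k'.
\end{equation}
Define $\nu_k=\one+r_k$ and $\rho_k=\nu_k+z_kK-\frac\alpha2(\ell_1,\dots,\ell_n)$. Then
\[
\rho_k-\rho_{k+1}=\nu_{k+1}(\bar W_k-I)+\zeta_kK .
\]
By (\ref{eq:mean}) and (\ref{eq:LK}), this is condition (a) with
\[
F_k(i,j)=P_k^+\nu_{k+1}(i)-P_k^-\nu_{k+1}(j)+\zeta_k(i)+\zeta_k(j).
\]
By (\ref{eq:err}), the middle expression in (b) differs from $\frac\alpha2(P_k^+\ell_i-P_k^-\ell_j)$ by at most $\frac{\delta\alpha}2(\ell_i+\ell_j)$. Hence (b) holds.

Finally, $\alpha\Delta\le2(R+3R^2)/\delta$. Thus $\rho_k(i)=1+O(R)$ and $F_k(i,j)=P_k^+-P_k^-+O(R)$. For small $R$, this gives (c), the required ranges, and $\alpha\le\alpha_0$. Lemma \ref{lem:set} applies, with $\alpha n\asymp1+\mu B^2\log^2n$. \eop

\subsubsection{Proof of Theorem \ref{thm:worst}}

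(Upper bounds.) In (i), suppose first that $T\le c_0n/\Delta$. Then $\Gamma=\Delta T^2/n$, and Theorem \ref{thm:up} applies with $\sigma\le T$. Otherwise $\Gamma\ge c_0\min\{n,T\}\ge c_0B_n$, and Theorem \ref{thm:gen} applies. The upper bound in (ii) is part of Theorem \ref{thm:gen}.

\medskip\noindent
(Lower bounds.) For (i), put
\[
\tau=\big\lfloor\tfrac12\min\{T,c_0n/2\}\big\rfloor,\qquad \Delta'=\min\{\Delta,c_0n/(2\tau)\}\ge2 .
\]
Let $(P_k^+,P_k^-)$ switch between $(1,\delta)$ and $(\delta,1)$ every $\tau$ slots. The period is $2\tau\le\min\{T,c_0n/\Delta'\}$, and $\sigma\asymp\tau$. Hence
\[
\Delta'\sigma^2/n\asymp\min\{\Delta\tau^2/n,\tau\}\asymp\Gamma .
\]
For large $C_1$, Theorem \ref{thm:low} with load bound $\Delta'$ gives $\Lambda\ge e^{c\Gamma}$. These sequences have $B_n\le B_\infty\le T$. Taking $T=\lfloor B\rfloor$ and $\Delta=n$ proves (ii). \eop

\section{Conclusions}

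We have measured the cost of replacing symmetry in every slot by symmetry on average. The table lists the order of $\log\sup\Lambda$ under A1 and A2. Each entry applies once the stated lower bound exceeds a constant.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Sequences & Networks & Order of $\log\sup\Lambda$\\
\hline
Any one pair with A3, $T\le c_0n/\Delta$ & loads $\le\Delta$ & $\Delta\sigma^2/n$\\
All pairs with A3, period $\le T$ & loads $\le\Delta$ & $\min\{n,T,\Delta T^2/n\}$\\
All pairs with $B_n\le B\le n$ & all & $B$\\
All pairs with $B_\infty\le B\le n/\Delta$ & loads $\le\Delta$ & $\Delta B^2/n$, within a factor $\log^2n$\\
\hline
\end{tabular}
\end{center}

The results have three consequences.
\begin{itemize}
\item Equal means guarantee neither speed nor accuracy, even on a network where every constant setting causes only a bounded slowdown.
\item On networks of bounded load, the first-order effect of an imbalance cancels. The critical period is therefore near $\sqrt n$, which is still far below the time between two meetings of a typical node.
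\item Frequently called nodes amplify the effect. With them, a period of larger order than $\log n$ can already make the slowdown superpolynomial.
\end{itemize}

We have not determined whether the factor $\log^2n$ in the last row can be removed. It also remains open to find the exponent of an individual pair of sequences outside the range of the first row, and to treat probabilities that approach zero.

\end{document}
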